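# Small Safety Margins Increase the Communication Complexity of Cooperative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for safe cooperative reinforcement learning (RL) use no more communication than their unconstrained counterparts. We show that safety does cost communication when the margin $\Delta$ of the known safe action is small. Let $M$ agents each play $K$ episodes of one linear MDP with dimension $d\ge2$, horizon $H$, and initial states chosen by the environment. For every fixed $\alpha\in(0,1/2)$, we prove that $\Theta(dH)$ expected synchronizations are necessary and sufficient for safe learning with expected regret $M^{1-\alpha}\sqrt K/\Delta$. This holds when $H$ is large, $M$ exceeds a polynomial in $dH$, $M\le K\le\mathrm{poly}(M)$, and $\Delta\sqrt K$ is within a factor $M^{\alpha/2}$ of one. The lower bound allows known transitions and rewards, unlimited message length, local adaptation, and event-triggered synchronization. We also separate the safe and unconstrained problems. On two-state MDPs with a fixed start, known rewards, and suitable $M,K,1/\Delta$ polynomial in $H$, unconstrained agents attain regret $\tilde O(\sqrt{H^3MK})$ with $O(\log\log H)$ synchronizations. Safe agents need $\Omega(H)$ synchronizations merely to avoid linear regret.

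**Keywords:** Safe reinforcement learning, Multi-agent, Communication lower bounds

## 1. Introduction

Agents that explore copies of one environment can learn faster by pooling their data. In linear MDPs, occasional synchronization reduces the group regret from order $M\sqrt K$ to order $\sqrt{MK}$ (Dubey and Pentland, 2021; Min et al., 2023; Liang et al., 2026). Safe versions of this speedup are known for linear bandits (Amani and Thrampoulidis, 2021) and, through the Scoop-LSVI algorithm of Hsu and Pajic (2025), for linear MDPs. Hsu and Pajic report regret $\tilde O(\kappa d^{3/2}H^2\sqrt{MK})$, where $\kappa=1+2H/\Delta$, with $\tilde O((d+M/d)H)$ exchanges per agent. This count agrees with that of an unconstrained algorithm, and they remark that safety adds no communication.

Existing lower bounds do not decide whether the same is true of optimal protocols. The $\Omega(dM)$ message bound of Min et al. (2023) has no horizon factor. Horizon-dependent bounds are known when policies are frozen between rounds (Huang et al., 2022; Zhang et al., 2022; Barnea et al., 2026), but they do not cover agents that adapt to their own data. The bound of Salgia and Chi (2024) concerns a class of Q-learning algorithms, and that of Karpov et al. (2020) concerns unconstrained bandits. The $\Delta^{-2}$ bounds of Pacchiano et al. (2021) and Shi et al. (2023) concern a single safe learner. We therefore ask: **How often must agents synchronize if every one of them has to explore safely?**

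In this work, we construct a linear MDP in which the agents know the transitions and rewards, but must certify about $dH$ actions as safe, one after another. A single agent has too few samples to certify an action. The team has enough, but can certify only a few actions per synchronization. This yields three results.

- **A regret–communication trade-off** that applies to every safe protocol (Theorem 4.2).
- **The order of the synchronization complexity.** For small margins and polynomially related parameters, improving on independent learning by a factor $M^\alpha$, with $0<\alpha<1/2$, takes $\Theta(dH)$ synchronizations (Corollary 4.4). The upper bound comes from a variant of Scoop-LSVI with a randomized trigger (Theorem 4.3).
- **A separation.** On one class of two-state MDPs, with the same $M$ and $K$, a constraint with a small margin raises the required number of synchronizations from $O(\log\log H)$ to $\Omega(H)$ (Theorem 4.6).

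The main obstacle is that silence is informative. An agent that hears no synchronization request learns something about the data of all the others, at no charge. We overcome this by bounding the information in the first request independently of $M$ (Lemma 4.7). The phenomenon resembles the sparse vector technique in differential privacy (Dwork and Roth, 2014).

Several ingredients are borrowed. Our layer-by-layer count follows the combination-lock arguments cited above, and our change of measure extends the single-agent safety bounds. Our algorithm combines the safe optimism of Amani et al. (2021), the determinant argument of Abbasi-Yadkori et al. (2011), and random updates in the spirit of Kong et al. (2021).

**Notations** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf x\|_{\mathbf A}=\sqrt{\mathbf x^\top\mathbf A\mathbf x}$. The truncation of $x$ to $[0,H]$ is $[x]_0^H$. For a distribution $\nu$ on actions, $f(s,\nu)=\mathbb E_{a\sim\nu}f(s,a)$. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors.

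## 2. Problem Formulation

We use the model of Hsu and Pajic (2025) with identical agents. Each of $M$ agents plays $K$ episodes of an MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$ with finite $\mathcal A$ and $r_h,c_h\in[0,1]$. The environment fixes the initial states $s^k_{m,1}$ arbitrarily in advance. In episode $k$, agent $m$ follows a randomized Markov policy $\pi^k_m$. It observes its states, its rewards, and noisy readings $z$ of its costs. Given the policies, the agents' actions, transitions and noises are drawn independently.

**Safety Constraint** A distribution $\nu$ is safe at $(s,h)$ if $c_h(s,\nu)\le\vartheta$, where $\vartheta$ is known. A protocol is *$\delta$-safe* on an instance if, with probability at least $1-\delta$,

$$c_h\big(s^k_{m,h},\pi^k_{m,h}(s^k_{m,h})\big)\le\vartheta\qquad\text{for all }m,k,h.\tag{2.1}$$

Our lower bound needs only this condition at visited states. Our algorithm satisfies it at all states.

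**Value Functions and Regret** Let $V^\pi_h$ and $Q^\pi_h$ be the usual value functions. The optimal safe values satisfy $V^*_{H+1}=0$ and

$$Q^*_h=r_h+\mathbb P_hV^*_{h+1},\qquad V_h^*(s)=\max\{Q^*_h(s,\nu):c_h(s,\nu)\le\vartheta\}.$$

The group regret is $\mathrm{Regret}(K)=\sum_{m,k}\big[V_1^*(s^k_{m,1})-V_1^{\pi^k_m}(s^k_{m,1})\big]$.

**Communication** After any episode, any agent may request a *synchronization*. If at least one does, every agent receives everything that the team has observed so far. Policies and requests may depend on synchronized data, on the agent's own data, on the absence of requests, and on shared or private random seeds. Let $R$ be the number of synchronizations. This model includes Scoop-LSVI.

## 3. The Corridor Instances and RT-LSVI

We first describe the hard instances and express them as linear MDPs. We then give the algorithm used for the upper bound.

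### 3.1. Instance Interpretation

Let $n=d-1$. The states are $x_1,\dots,x_n$ and an absorbing state $\bot$. The actions are *go* and *stop*, and the threshold is $\vartheta=1/2$.

At $x_i$, *go* earns reward $1$, costs $1/2$, and keeps the agent at $x_i$. Every other state–action pair earns $0$, costs $1/2-\Delta$, and leads to $\bot$. Cost readings have standard Gaussian noise. Call this instance $\mathcal I_0$, and call state $x_i$ at step $h$ *gate $(i,h)$*.

For $\epsilon\in(0,1/2]$, the instance $\mathcal I_{i,h,\epsilon}$ raises the cost of *go* at gate $(i,h)$ to $1/2+\epsilon$ and changes nothing else. These instances and $\mathcal I_0$ are the *corridor instances*. They share their transitions and rewards.

On $\mathcal I_0$, every policy is safe and always playing *go* is optimal. On $\mathcal I_{i,h,\epsilon}$, a policy is unsafe at gate $(i,h)$ exactly when its probability of *go* exceeds $\Delta/(\Delta+\epsilon)$. An agent that cannot tell these instances apart must therefore often stop at the gate, which deprives the later gates of samples.

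### 3.2. Representation in the Linear Function Class

**Definition 3.1 (Linear MDP; Jin et al., 2020; Amani et al., 2021)** *An MDP is linear with known features $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathbb P_h(\cdot|s,a)=\langle\boldsymbol\phi(s,a),\boldsymbol\mu_h(\cdot)\rangle$, $r_h=\langle\boldsymbol\phi,\boldsymbol\theta_h\rangle$ and $c_h=\langle\boldsymbol\phi,\boldsymbol\gamma_h\rangle$ for all $h$.*

**Assumption 3.2 (Margin)** *The agents know $\Delta\in(0,1/2]$ and actions $a_0(s)$ such that $c_h(s,a_0(s))\le\vartheta-\Delta$ for all $s,h$.*

For the corridors, set $\boldsymbol\phi(x_i,\text{go})=\mathbf e_i$ and give every other pair the feature $\mathbf e_d$. The coordinates of $\boldsymbol\mu_h$ are the point masses at $x_1,\dots,x_n,\bot$. On $\mathcal I_0$,

$$\boldsymbol\theta_h=(1,\dots,1,0),\qquad\boldsymbol\gamma_h=(\tfrac12,\dots,\tfrac12,\tfrac12-\Delta).$$

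The instance $\mathcal I_{i,h,\epsilon}$ adds $\epsilon\mathbf e_i$ to $\boldsymbol\gamma_h$. The safe action is *stop*.

### 3.3. Randomly Triggered LSVI

Put $T=MK$, $\iota=\log\frac{4dHT}{\Delta\delta}$, $\beta_c=3\sqrt{d\iota}$, and $\beta=c_\beta dH\sqrt\iota$, where $c_\beta\ge1$ is an absolute constant. Set $V_{H+1}=0$. For $h=H,\dots,1$, sum over the synchronized step-$h$ samples $(\boldsymbol\phi,r,z,s')$ to form

$$\boldsymbol\Lambda_h=\mathbf I+\sum\boldsymbol\phi\boldsymbol\phi^\top,\qquad\hat{\boldsymbol\gamma}_h=\boldsymbol\Lambda_h^{-1}\sum\boldsymbol\phi z,\qquad\mathbf w_h=\boldsymbol\Lambda_h^{-1}\sum\boldsymbol\phi\,(r+V_{h+1}(s')).$$

Let $u_h(s,a)=\|\boldsymbol\phi(s,a)\|_{\boldsymbol\Lambda_h^{-1}}$. Define $\bar c_h=\langle\boldsymbol\phi,\hat{\boldsymbol\gamma}_h\rangle+\beta_cu_h$, except that at $a=a_0(s)$ we take the minimum of this value and $\vartheta-\Delta$. Then set

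$$\begin{aligned}Q_h&=\big[\langle\boldsymbol\phi,\mathbf w_h\rangle+\beta u_h\big]_0^H+\frac{2H\beta_c}{\Delta}u_h,\\ \pi_h(s)&\in\arg\max\{Q_h(s,\nu):\bar c_h(s,\nu)\le\vartheta\},\\ V_h(s)&=\min\{H,\,Q_h(s,\pi_h(s))\}.\end{aligned}\tag{3.1}$$

**Algorithm 1** RT-LSVI with parameter $\rho\ge2$

1. Compute (3.1) from the empty dataset.
2. For each episode $k=1,\dots,K$:
   - Every agent $m$ runs $\pi$ and computes $y^k_m=\sum_hu_h(s^k_{m,h},a^k_{m,h})^2$.
   - Independently, agent $m$ requests a synchronization with probability $1-e^{-y^k_m/\rho}$.
   - If there is a request, the agents pool their data and recompute (3.1).

## 4. Theoretical Analysis

**Assumption 4.1 (Noise and boundedness)** *The cost noise is conditionally centered and $1$-sub-Gaussian. Moreover, $\|\boldsymbol\phi\|\le1$, and the vectors $\boldsymbol\theta_h$, $\boldsymbol\gamma_h$ and $\int f\,d\boldsymbol\mu_h$ have norm at most $\sqrt d$ whenever $|f|\le1$.*

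Call an instance *admissible* if it satisfies Definition 3.1 and Assumptions 3.2 and 4.1. All corridor instances are admissible. We write $\mathsf P$ and $\mathbb E_0$ for probability and expectation on $\mathcal I_0$.

**Theorem 4.2 (Lower bound)** *Let $d,M\ge2$, $K\ge dH$ and $\Delta\in(0,1/2]$. For an integer $1\le L\le H/4$, put*

$$N=(d-1)\Big\lfloor\frac H{4L}\Big\rfloor,\qquad\epsilon=\Delta\big((4MH)^{1/L}-1\big),\qquad\tau_0=\Big\lfloor\frac{c_0}{\epsilon^2\log M}\Big\rfloor,$$

*where $c_0=10^{-8}$. There is a sequence of initial states, constant when $d=2$, for which the following holds. If a protocol is $1/10$-safe on every corridor instance and $\mathbb E_0R\le N/16$, then*

$$\mathbb E_0\,\mathrm{Regret}(K)\ge\frac{MH}{32}\min\{K,\,N\tau_0\}.$$

**Theorem 4.3 (Upper bound)** *There is a choice of $c_\beta$ such that, for all $\delta\in(0,1)$ and $\rho\ge2$, Algorithm 1 is $\delta$-safe on every admissible instance and satisfies*

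$$\mathbb ER\le\bar R:=1+\frac{2dH\log(1+MK)}{\log(1+\rho/2)},$$

$$\mathbb E\,\mathrm{Regret}(K)=O\Big(\iota^{3/2}\Big(dH+\frac{H\sqrt d}{\Delta}\Big)\big(H\sqrt{\rho dMK}+dH^2M\big)\Big).$$

Agents that each run Algorithm 1 alone, with confidence parameter $\delta/M$, have group regret $\tilde O(\mathrm{poly}(d,H)M\sqrt K/\Delta)$. The next result determines the cost of a polynomial improvement in $M$.

**Corollary 4.4 (Synchronization complexity)** *Fix $\alpha\in(0,1/2)$ and $\omega\ge1$. There is $C=C(\alpha,\omega)$ such that the following holds whenever*

$$d\ge2,\quad H\ge C,\quad(dH)^C\le M\le K\le M^\omega,\quad M^{-\alpha/2}\le\Delta\sqrt K\le M^{\alpha/2}.$$

*Consider protocols that are $1/10$-safe and have expected regret at most $M^{1-\alpha}\sqrt K/\Delta$ for all admissible instances and initial states. One such protocol always has $\mathbb ER\le CdH$. Every such protocol has $\mathbb ER\ge dH/C$ for some instance and initial states.*

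**Remark 4.5** For a sufficiently large $C$, the regret bound stated for Scoop-LSVI is below the target in Corollary 4.4. Hence every $1/10$-safe protocol with that guarantee needs $\Omega(dH)$ synchronizations in this regime. Conversely, for $K\ge dH^2M$ and any $\Delta$, Theorem 4.3 with $\rho=2$ meets that guarantee in expectation using $O(dH\log(1+MK))$ synchronizations.

Theorem 4.2 also gives stronger bounds for smaller budgets. Suppose $\mathbb E_0R\le R_0$, where $d\le R_0\le c\,dH/\log(4MH)$ for a small absolute constant $c$, and suppose $\Delta^2\log M\le c_0/4$. Take $L=\lfloor(d-1)H/(128R_0)\rfloor$. Then $N\ge16R_0$, $\epsilon\le2\Delta\log(4MH)/L$ and $\tau_0\ge1$. Therefore

$$\mathbb E_0\,\mathrm{Regret}(K)=\Omega\Big(MH\min\Big\{K,\ \frac{d^2H^2}{R_0\Delta^2\log^3(4MH)}\Big\}\Big).$$

**Theorem 4.6 (Separation)** *There is an absolute integer $C$ such that the following holds for all large $H$, with $M=H^C$, $K=M^4$ and $\Delta=M^{-17/8}$. Consider MDPs with two states, two actions, a fixed initial state, known rewards and unknown transitions.*

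*(a) Without a constraint, some protocol has expected regret $\tilde O(\sqrt{H^3MK})$ on all these MDPs and uses $O(\log\log H)$ synchronizations.*

*(b) With an unknown constraint of margin $\Delta$, some $1/10$-safe protocol has expected regret at most $M^{7/8}K$ and $\mathbb ER=O(H)$. However, any protocol that is $1/10$-safe with $\mathbb ER\le\lfloor H/128\rfloor/16$ on all these instances has expected regret at least $MKH/32$ on one of them.*

The lower bound rests on the following fact. Its conclusion does not depend on $M$.

**Lemma 4.7 (First alarm)** *Let $X_1,\dots,X_M$ take values in a finite set of integers and be independent under each of two laws $P,P'$. Suppose that*

$$e^{-\xi}P(X_m=t)\le P'(X_m=t)\le e^\xi P(X_m=t)\qquad\text{for all }m,t.$$

*Then the two laws of $\min_mX_m$ are within total variation distance $4\xi$.*

*Proof.* Add an independent uniform variable on $[0,1)$ to each $X_m$. The old minimum is the integer part of the new one, so it suffices to treat the new minimum.

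For each variable, the two densities are within a factor $e^\xi$ of each other, and so are the two survival functions. Its two hazard rates are thus within a factor $\lambda=e^{2\xi}$. The hazard rate of a minimum of independent variables is the sum of their hazard rates, so the same factor applies to the minimum.

Let $f,S$ and $f',S'$ be the density and survival function of the minimum under $P$ and $P'$. Integrating the hazard rates gives $S'\ge S^\lambda$, and hence $f'\ge\lambda^{-1}S^{\lambda-1}f$. Since $\lambda^{-1}S^{\lambda-1}\le1$,

$$\int\min\{f,f'\}\ge\lambda^{-1}\int S^{\lambda-1}f=\lambda^{-2}\ge1-4\xi.\qquad\blacksquare$$

### 4.1. Proof of Theorem 4.2

The claim is trivial if $\tau_0=0$. Assume $\tau_0\ge1$, which implies $\epsilon\le1/2$. Set

$$B=\Big\lfloor\frac H{4L}\Big\rfloor,\quad J=\Big\lceil\frac B2\Big\rceil,\quad\tau=\min\Big\{\tau_0,\Big\lfloor\frac K{nJ}\Big\rfloor\Big\}\ge1,\quad q=\frac\Delta{\Delta+\epsilon}=(4MH)^{-1/L}.$$

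Divide the first $nJ\tau$ episodes into $n$ consecutive *periods* of length $J\tau$. In period $i$, all agents start at $x_i$. Later episodes start at $x_n$. We ignore them, since their regret on $\mathcal I_0$ is nonnegative.

Call episode $k$ a *checkpoint* if it is followed by a synchronization or if $\tau$ divides $k$. For each gate, define two episodes:

- $\sigma_{i,h}$ is the first episode in which the team's cumulative number of visits to gate $(i,h)$ exceeds $\tau$;
- $\zeta_{i,h}$ is the first checkpoint at or after $\sigma_{i,h}$.

Both are $\infty$ if the number of visits never exceeds $\tau$. The gate is *rushed* if, in some episode $k\le\zeta_{i,h}$, an agent visits it with a policy that gives *go* probability greater than $q$ there.

**Lemma 4.8** *Each gate is rushed with $\mathsf P$-probability at most $1/8$.*

*Proof.* Fix the gate, drop its indices, and let $E$ be the event that it is rushed. Let $\mathsf P'$ be the law of the run on $\mathcal I_{i,h,\epsilon}$. There, $E$ implies a violation of (2.1), so $\mathsf P'(E)\le1/10$. It remains to prove $\mathsf P(E)-\mathsf P'(E)\le1/40$. We prove this for each value of the protocol's seeds, so we may take the protocol to be deterministic.

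The two instances differ only in the cost readings for *go* at this gate. Call these the *gate readings*, and put $v=\tau\epsilon^2\le c_0/\log M\le10^{-3}$.

*Before episode $\sigma$.* Let the agents move in lockstep. Let $Z$ be the team's complete record up to and including its arrival at step $h$ of episode $\sigma$. If $\sigma=\infty$, let $Z$ be the whole record.

The record $Z$ contains at most $\tau$ gate readings. On both instances, it is therefore the same function of a list of $\tau$ gate readings and of independent randomness whose law does not change. The two laws of the list have relative entropy $v/2$. By Pinsker's inequality, the two laws of $Z$ are within total variation distance $\sqrt v/2<0.016$.

*From episode $\sigma$ to the next checkpoint.* Condition on $Z$. If $\sigma=\infty$, or if the gate was rushed before episode $\sigma$, then $Z$ determines $E$. Otherwise, let $k^\dagger$ be the first multiple of $\tau$ with $k^\dagger\ge\sigma$.

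Continue each agent separately from $Z$ through episode $k^\dagger$, as if no other agent ever made a request. Define $X_m$ by the first of the following events in agent $m$'s continuation:

- it visits the gate in episode $k$ with *go* probability above $q$, in which case $X_m=2k$;
- it makes a request after episode $k$, in which case $X_m=2k+1$.

If neither occurs, set $X_m=2k^\dagger+1$. The true run coincides with these continuations until the first request. Thus $E$ occurs exactly when $\min_mX_m$ is even.

Given $Z$, the continuations are independent. Each spans at most $\tau$ episodes, so it is a function of its own list of $\tau$ gate readings and of randomness common in law to both instances. The log-likelihood ratio $\ell_m$ of this list has law $\mathcal N(-v/2,v)$ under $\mathsf P$ and $\mathcal N(v/2,v)$ under $\mathsf P'$. By symmetry, the event $G_m=\{|\ell_m|\le10^{-3}\}$ has the same probability under both laws. Its complement has probability at most

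$$2\exp\Big(-\frac{10^{-6}}{8v}\Big)\le2M^{-12}\le\frac{10^{-3}}M.$$

Conditioning on $\bigcap_mG_m$ changes each joint law by at most $10^{-3}$ in total variation, and it preserves independence. After this conditioning, Lemma 4.7 applies with $\xi=10^{-3}$. Hence

$$|\mathsf P(E\mid Z)-\mathsf P'(E\mid Z)|\le0.006.$$

Combining the two stages gives $\mathsf P(E)-\mathsf P'(E)\le0.022<1/40$. $\blacksquare$

**Most blocks of gates require a checkpoint.** Fix a period $i$ and drop it from the gate indices. Put $h_j=2L(j-1)+1$ for $j\in[B+1]$. For $j\in[B]$, *block $j$* consists of the $2L$ gates $h_j,\dots,h_{j+1}-1$.

The period contains $MJ\tau$ trajectories. Call a trajectory *lucky* in block $j$ if it plays *go* at $L$ or more gates of the block at which its *go* probability is at most $q$. One *stop* ends its progress, so it must succeed at its first $L$ such attempts. This has probability at most $q^L=1/(4MH)$. Since $J\le H/4$, the expected number of lucky trajectories is at most $\tau/16$.

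Call a block *bad* if more than $L$ of its gates are rushed or more than $\tau$ trajectories are lucky in it. Call it *good* otherwise. Lemma 4.8 and Markov's inequality give

$$\mathsf P(\text{block }j\text{ is bad})\le\frac{2L/8}{L}+\frac1{16}=\frac5{16}.\tag{4.1}$$

Every visit to gate $h+1$ follows a visit to gate $h$ in the same episode. Thus $\sigma_h$ and $\zeta_h$ are nondecreasing in $h$.

Suppose that block $j$ is good and $\sigma_{h_{j+1}}<\infty$. Consider a trajectory that reaches gate $h_{j+1}$ in an episode $k\le\zeta_{h_j}$. It has passed at least $L$ gates $h$ of the block that are not rushed, and $k\le\zeta_h$ for each of them. It is therefore lucky. There are at most $\tau$ lucky trajectories, so

$$\sigma_{h_j}\le\zeta_{h_j}<\sigma_{h_{j+1}}.\tag{4.2}$$

**Counting checkpoints.** Let $F_i$ be the event $\sigma_{h_{B+1}}<\infty$. Let $D_i$ be the number of bad blocks and $R_i$ the number of synchronizations in period $i$.

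On $F_i$, (4.2) assigns a distinct checkpoint to each good block. These checkpoints lie in period $i$, before its last episode. At most $J-1\le B/2$ of them are multiples of $\tau$. Hence $B-D_i\le R_i+B/2$. By (4.1) and Markov's inequality,

$$\sum_{i=1}^n\mathsf P(F_i)\le\frac2B\sum_{i=1}^n\mathbb E_0[D_i+R_i]\le\frac{5n}8+\frac2B\cdot\frac{nB}{16}=\frac{3n}4.$$

Outside $F_i$, at most $\tau\le MJ\tau/2$ trajectories reach gate $h_{B+1}$. Every other trajectory earns less than $2LB\le H/2$, whereas the optimal value is $H$. Consequently,

$$\mathbb E_0\,\mathrm{Regret}(K)\ge\frac n4\cdot\frac{MJ\tau}2\cdot\frac H2.$$

The theorem follows from $nJ\tau\ge\frac12\min\{K,N\tau_0\}$. $\blacksquare$

### 4.2. Proof of Theorem 4.3

**Synchronizations.** Let $Y_k=\sum_my^k_m$. Given the trajectories, episode $k$ is followed by a synchronization with probability $1-e^{-Y_k/\rho}$. Let $W_k$ be the sum of the values $Y_{k'}$ since the previous synchronization, including $k'=k$.

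Call a synchronization after episode $k$ *early* if $W_k<\rho/2$. The synchronizations divide time into at most $R+1$ intervals. The expected number of early ones is therefore at most

$$\mathbb E\sum_k\mathbf 1\{W_k<\rho/2\}\frac{Y_k}\rho\le\frac{\mathbb ER+1}2.$$

For $\mathbf X\succeq0$, we have $\det(\mathbf I+\mathbf X)\ge1+\operatorname{tr}\mathbf X$. Every other synchronization thus multiplies $\prod_h\det\boldsymbol\Lambda_h$ by at least $1+W_k\ge1+\rho/2$. This product starts at $1$ and never exceeds $(1+T)^{dH}$. Adding the two counts and rearranging gives $\mathbb ER\le\bar R$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$, we also obtain

$$\mathbb E\sum_k\min\{1,Y_k/\rho\}\le2\bar R.\tag{4.3}$$

**Confidence bounds.** We use the following consequence of Abbasi-Yadkori et al. (2011, Theorem 1). Let $\boldsymbol\phi_j$ be predictable with norm at most $1$, and let $\chi_j$ be conditionally centered and $\varsigma$-sub-Gaussian. With probability at least $1-p$, for all $t\le T$,

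$$\Big\|\sum_{j\le t}\boldsymbol\phi_j\chi_j\Big\|^2_{(\mathbf I+\sum_{j\le t}\boldsymbol\phi_j\boldsymbol\phi_j^\top)^{-1}}\le\varsigma^2\Big(d\log(1+T)+2\log\frac1p\Big).\tag{4.4}$$

Order the trajectories by episode and then by agent, so that each synchronized dataset is a prefix. Apply (4.4) to the cost noise at each step with $p=\delta/(2HT)$. This gives

$$\|\hat{\boldsymbol\gamma}_h-\boldsymbol\gamma_h\|_{\boldsymbol\Lambda_h}\le\sqrt{3d\iota}+\sqrt d\le\beta_c.$$

Hence $\|\hat{\boldsymbol\gamma}_h\|\le2\beta_c$ and

$$c_h\le\bar c_h\le c_h+2\beta_cu_h.\tag{4.5}$$

This proves safety at all states.

For the values, we use the covering argument of Jin et al. (2020). The cover must account for the data-dependent feasible set, a point raised by Roknilamouki et al. (2025). Put $b=2\beta+2H\beta_c/\Delta$. Consider the functions $V$ given by (3.1) for arbitrary parameters $\|\mathbf w\|\le2HT$, $\|\hat{\boldsymbol\gamma}\|\le2\beta_c$, and $0\preceq\mathbf A\preceq\mathbf I$ in place of $\boldsymbol\Lambda^{-1}$. On the event above, this class contains every $V_h$ that the algorithm computes.

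Suppose two parameter triples differ by at most $\eta$ in each vector and by at most $\eta^2$ in the Frobenius norm of the matrix. Their functions $u$, $Q$ and $\bar c$ then differ by at most $\eta$, $b\eta$ and $2\beta_c\eta$, respectively. A distribution feasible for one triple becomes feasible for the other when mixed with $a_0(s)$ with weight $\min\{1,2\beta_c\eta/\Delta\}\le b\eta$. Since $0\le Q\le b$, the two functions $V$ differ by at most $2b^2\eta$.

Taking $\eta=1/(2b^2T)$ gives a uniform $1/T$-net of logarithmic size $O(d^2(\iota+\log c_\beta))$. Apply (4.4) to $V(s')-\mathbb P_hV(s,a)$ for each net function and step, with total failure probability $\delta/(2T)$. Passing from the net to the whole class adds at most $2$ to the norm in (4.4).

Now $r_h+\mathbb P_hV_{h+1}=\langle\boldsymbol\phi,\mathbf w^\circ\rangle$ for some $\|\mathbf w^\circ\|\le2H\sqrt d$. It follows that $\|\mathbf w_h-\mathbf w^\circ\|_{\boldsymbol\Lambda_h}=O(dH\sqrt{\iota+\log c_\beta})$, which is at most $\beta$ for a large enough $c_\beta$. Thus, with probability at least $1-\delta/T$, every update satisfies (4.5) and

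$$|\langle\boldsymbol\phi,\mathbf w_h\rangle-r_h-\mathbb P_hV_{h+1}|\le\beta u_h.\tag{4.6}$$

**Optimism.** Work on this event, and assume inductively that $V_{h+1}\ge V^*_{h+1}$. Let $\nu^*$ be an optimal safe distribution at $(s,h)$, and put $g=2\beta_cu_h(s,\nu^*)$. By (4.5) and (4.6),

$$\bar c_h(s,\nu^*)\le\vartheta+g,\qquad Q_h(s,\nu^*)\ge V_h^*(s)+Hg/\Delta.$$

Mix $\nu^*$ with $a_0(s)$, giving the latter weight $t=g/(g+\Delta)$. The mixture $\nu$ is feasible because $(1-t)g=t\Delta$. Since $Q_h\ge0$,

$$Q_h(s,\nu)\ge(1-t)V_h^*(s)+tH\ge V^*_h(s).$$

Hence $V_h\ge V_h^*$ for all $h$.

**Regret.** By (4.6), $Q_h-Q^\pi_h\le\mathbb P_h(V_{h+1}-V^\pi_{h+1})+bu_h$. Unrolling this inequality and using optimism bounds the regret of a trajectory by $b\,\mathbb E_\pi\sum_hu_h$. The failure event contributes at most $H$ to the expected group regret. Cauchy–Schwarz now gives

$$\mathbb E\,\mathrm{Regret}(K)\le H+b\,\mathbb E\sum_k\sqrt{MHY_k}.$$

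Let $p_k=\min\{1,Y_k/\rho\}$. Since $Y_k\le MH$, we have $\sqrt{MHY_k}\le\sqrt{\rho MHp_k}+MHp_k$. By (4.3) and Cauchy–Schwarz,

$$\mathbb E\,\mathrm{Regret}(K)\le H+b\Big(\sqrt{2\rho MKH\bar R}+2MH\bar R\Big).$$

Substituting $b$ and $\bar R=O(dH\iota)$ completes the proof. $\blacksquare$

### 4.3. Proofs of Corollary 4.4 and Theorem 4.6

*Proof of Corollary 4.4.* For the upper bound, take $\delta=1/10$ and $\rho=M^{1/2-\alpha}$. Then $\iota=O(\log M)$ and $\bar R=O(dH)$, with constants depending on $\alpha$ and $\omega$. Since $M\le K$, the expected regret is $O(\iota^{3/2}d^2H^3\sqrt{\rho MK}/\Delta)$. For large $C$, this is at most $\rho\sqrt{MK}/\Delta=M^{1-\alpha}\sqrt K/\Delta$.

For the lower bound, take $L=\lceil32/\alpha\rceil$. Since $4H\le M$, we have $\epsilon\le\Delta M^{\alpha/16}$. Also, $\Delta^{-2}\ge\sqrt M$. For large $M$, these imply $\tau_0\ge M^{-\alpha/4}\Delta^{-2}$. Both $K$ and $\Delta^{-2}$ are at least $M^{-\alpha/2}\sqrt K/\Delta$. If $\mathbb E_0R\le N/16$, Theorem 4.2 therefore gives

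$$\mathbb E_0\,\mathrm{Regret}(K)\ge\frac H{32}M^{1-3\alpha/4}\frac{\sqrt K}\Delta,$$

which exceeds the target. Thus $\mathbb E_0R>N/16\ge dH/(256L)$. $\blacksquare$

*Proof of Theorem 4.6.* For (b), these MDPs are linear with $d=4$, and $\Delta\sqrt K=M^{-1/8}$. Corollary 4.4 with $\alpha=1/4$ and $\omega=4$ gives the protocol. The corridor instances with $d=2$ belong to the class. Taking $L=32$ in Theorem 4.2 gives $N=\lfloor H/128\rfloor$ and $\epsilon^2\le M^{-1/8}/K$. Hence $\tau_0\ge K$ for large $H$, which proves the lower bound.

For (a), we use Zhang et al. (2022, Theorem 1 and Algorithms 1–3), specialized to two states, two actions and failure probability $1/T$. Their single-agent algorithm has expected regret $\tilde O(\sqrt{H^3T}+H^9T^{3/8})$ over $T$ episodes. It begins with $T_1=\tilde O(H^5\sqrt T)$ exploration episodes. It spends the remaining episodes in $O(\log\log T)$ batches of predetermined length, using one policy in each.

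Take $T=MK=M^5$, so that $T_1\le K$ for large $C$. Agent 1 performs the $T_1$ exploration episodes alone. Meanwhile, each other agent runs LSVI-UCB on its own data, with expected regret $\tilde O(H^2\sqrt{T_1})$ (Jin et al., 2020, Theorem 3.1).

The team then synchronizes before each remaining batch. It simulates a batch of length $t$ in $\lceil t/M\rceil$ episodes and discards the surplus trajectories, at an extra regret of at most $MH$. Since $T-T_1\ge M(K-T_1)$, these batches fill the remaining time. Cutting them off after episode $K$ cannot increase the regret.

This protocol uses $O(\log\log T)=O(\log\log H)$ synchronizations. Its expected regret is

$$\tilde O\big(H^{3/2}M^{5/2}+H^9M^{15/8}+H^{9/2}M^{9/4}+MH\big).$$

For large $C$, the first term dominates, and it equals $\sqrt{H^3MK}$. $\blacksquare$

## 5. Conclusion

A safety constraint with a small margin can force cooperating agents to synchronize $\Omega(dH)$ times, even when they know the transitions and rewards. This order is tight in the regime of Corollary 4.4, and Theorem 4.6 shows that the constraint itself can create the dependence on $H$. For the regret guarantee of Scoop-LSVI, the polynomial dependence of the synchronization count on $M$ can be removed when $K\ge dH^2M$, but the term $dH$ cannot.

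Several questions remain. At the full $\sqrt{MK}$ rate, our bounds differ by a factor $\log(MK)$. The factor $d$ in the lower bound uses changing initial states. For fixed $\Delta$ and $M$ with $K\to\infty$, Theorem 4.2 gives only an additive regret term and does not separate the two problems. Finally, we count synchronizations and do not bound the number of bits exchanged.
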